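# Comparisons Are Computationally Weaker than Rewards in Restless Bandits: A Tight Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

In restless multi-armed bandits with preference feedback (Pref-RMAB), a decision maker activates $B$ of $N$ arms and sees only noisy comparisons between arms that are active together. We show that this feedback can turn an easy learning problem into an NP-hard one. We study periodic instances on which the linear-programming index policy is exactly optimal and tolerates estimation error. With noisy scalar rewards, a polynomial-time learner has logarithmic regret on them. With comparisons, sublinear regret remains possible given unlimited computation. However, unless NP = RP, the best regret *per epoch* that a polynomial-time learner can guarantee is
$$\Theta\Big(\min\big\{B,\sqrt{B\ln(N|\mathcal S|)}\big\}\Big)$$
for every budget $2\le B\le N/3$, where $\mathcal S$ is the state space of one arm. For fixed $B$, the loss exceeds $(1-\epsilon)B$ out of a maximum of $B$. The lower bounds use rewards in $\{0,\frac12,1\}$. They hold even if the learner knows the transitions and the exact probability of every comparison it can request.

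## 1 Introduction

Restless multi-armed bandits (RMAB) describe the allocation of a limited budget among Markov processes (Whittle, 1988). Exact planning is intractable in general (Papadimitriou & Tsitsiklis, 1999). The usual remedy is to solve a linear programming (LP) relaxation and turn its solution into an index policy. When that policy is good and tolerates small errors, it suffices to estimate the model and solve the LP.

Xiong et al. (2025) introduced Pref-RMAB, where Bradley–Terry comparisons among the active arms replace scalar rewards. Their algorithm, DOPL, expresses each reward through a comparison with a fixed reference state and passes the result to the LP. They state a regret bound of order $\sqrt T$, with a factor $1/(1-D)$ for the ergodicity coefficient $D$. Their model assumes only that each arm is unichain, so it includes systems that follow a weekly or seasonal cycle. For these systems $D=1$ and the bound is vacuous, even when the whole system restarts at short intervals. This suggests a question:

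> *If an RMAB can be learned efficiently from noisy rewards through its index policy, how well can it be learned efficiently from comparisons?*

We determine the worst-case answer, up to a constant factor, for a class of periodic instances that we call benign. Let
$$\rho^\star:=\min\big\{B,\sqrt{B\ln(N|\mathcal S|)}\big\}.$$
In the table, $O(\cdot)$ hides polynomial factors in $N$ and $|\mathcal S|$.

| Feedback | Computation | Regret |
|---|---|---|
| Noisy scalar rewards | polynomial | $O(\ln T)$ |
| Comparisons that may look back one epoch | polynomial | $O(\ln T)$ |
| Comparisons within an epoch (Pref-RMAB) | unlimited | $O(T^{2/3})$ |
| Comparisons within an epoch (Pref-RMAB) | polynomial | $\Theta(\rho^\star)\,T$, unless NP = RP |

*First*, we identify what comparisons erase. Adding the same amount to all rewards in one slot of the cycle changes no comparison and no regret. It does change the LP, which enforces the budget only on average.

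*Second*, we show that these shifts can make the standard LP select a solution of an NP-hard packing problem. The resulting index policy is exactly optimal under every tie-breaking rule. A learner with rewards benefits from the shifts automatically. A learner with comparisons receives no information about them and has to solve the packing problem itself.

*Third*, we prove a packing gap of order $\rho^\star$ at every budget and give an efficient learner that matches it.

Consequently, unless NP = RP, no efficient variant of DOPL has a guarantee in which $1/(1-D)$ is replaced by a polynomial in the restart time. This holds even on instances where such a guarantee is easy with scalar rewards.

## 2 Preliminaries and Problem Formulation

**Notation.** We write $[N]=\{1,\dots,N\}$ and $\mathbb 1\{\cdot\}$ for an indicator.

### 2.1 Restless Bandits with Scalar Rewards

Arm $n\in[N]$ has state space $\mathcal S$, actions $\{0,1\}$ and transition kernel $P_n$. In state $s$ it earns $r_n(s)\in[0,1]$ if active and nothing if passive. At each epoch the decision maker (DM) sees all states and activates exactly $B$ arms. Under *scalar feedback*, each active arm reveals an independent $[0,1]$-valued sample with mean $r_n(s)$.

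The relaxed problem is the following LP in $\mu\ge0$:
$$
\begin{aligned}
\max\ &\sum_{n,s}\mu_n(s,1)r_n(s)\quad\text{s.t.}\quad \sum_{n,s}\mu_n(s,1)=B,\qquad \sum_{s,a}\mu_n(s,a)=1\ \ \forall n,\\
&\sum_a\mu_n(s,a)=\sum_{s',a'}\mu_n(s',a')P_n(s\mid s',a')\ \ \forall n,s.
\end{aligned}\tag{1}
$$
The *direct index* of a solution is $\mu_n(s,1)/\sum_a\mu_n(s,a)$, with an arbitrary value when the denominator is zero. A *direct index policy* activates $B$ arms of highest index and breaks ties arbitrarily.

This is the policy of Xiong et al. (2025), under their convention that passive arms earn nothing. They write the budget constraint with "$\le B$". Our hard instances have the same optimum in both forms.

### 2.2 Restless Bandits with Preference Feedback

Under *preference feedback*, the DM sees no rewards. It may compare any two arms $n,n'$ that are active in the current epoch. If their states are $s,s'$, then $n$ wins with probability
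$$\frac{\exp r_n(s)}{\exp r_n(s)+\exp r_{n'}(s')},\tag{2}$$
independently across comparisons.

**Definition 1.** An instance is *clocked with period $H$* if $\mathcal S$ is partitioned into layers $\mathcal S_1=\{o\},\mathcal S_2,\dots,\mathcal S_H$, all arms start at $o$, and every transition leads to the next layer, cyclically. The $h$-th epoch of a period is *slot $h$*.

All arms return to $o$ together every $H\le|\mathcal S|$ epochs. In particular, every arm is unichain.

**Definition 2.** A clocked instance is *benign* if:

1. its transitions are deterministic;
2. one point $\mu^\star$ is the unique optimum of (1) for every reward vector within $\gamma:=1/(2|\mathcal S|^2)$ of $r$ in the maximum norm;
3. every direct index policy of $\mu^\star$ earns the largest possible reward in each period.

### 2.3 Online Setting and Learning Regret

The horizon $T$ is a known multiple of $H$. The regret $\mathrm{Reg}(T)$ is the optimal expected reward over $T$ epochs minus that of the learner. On benign instances, this equals the regret against the direct index policy.

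A learner, possibly randomized, is *efficient* if its running time is polynomial in $N$, $|\mathcal S|$, $T$ and the length of its input. It *has rate $\rho$* on a class of instances if, for some constant $k$,
$$\mathrm{Reg}(T)\le\rho\,T+(N|\mathcal S|)^k\,T^{1-1/k}\tag{3}$$
for all instances in the class and all $T$. The rate may depend on $N$, $B$ and $|\mathcal S|$.

A *budget function* is a polynomial-time computable integer function with $2\le B(N)\le N/3$ for $N\ge6$.

**Remark 1.** A polynomial $\sqrt T$ bound gives rate zero. The second term of (3) must be polynomial for the question to be meaningful, since an efficient learner can use exhaustive search once $T$ is exponentially large.

## 3 Hard Instances for Pref-RMAB

**Shifts that comparisons cannot see.** The construction rests on the following invariance.

**Proposition 1.** *In a clocked instance, add a number $b_h$ to $r_n(s)$ for all $n$ and all $s\in\mathcal S_h$. For every learner with preference feedback, the law of the trajectory and the regret are unchanged.*

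*Proof.* Compared states lie in the same layer, so the shift cancels in (2). Every policy gains exactly $B\sum_hb_h$ per period. ∎

**Remark 2.** Proposition 1 of Xiong et al. (2025) recovers rewards from one column of the preference matrix. In a clocked instance, only the entries of that column in the reference state's layer can be observed or inferred. The remaining entries are irrelevant to the true control problem, but the solution of (1) depends on them.

### 3.1 Packing Systems

A *packing system* with capacity $B<N$ consists of jobs $[N]$ and resources $R_1,\dots,R_\ell\subseteq[N]$. The first $q\ge2$ resources partition $[N]$ and are called *groups*.

A set $Y$ of jobs is *feasible* if $|Y\cap R_j|\le B$ for all $j$. Every feasible set has at most $qB$ jobs, and it is *perfect* if it has exactly $qB$.

A *$\Delta$-gap reduction* is a randomized polynomial-time map from an NP-hard promise problem to packing systems with two properties:

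- A yes-instance always gives a system with a perfect set.
- A no-instance gives, with probability at least $1-2^{-N}$, a system whose feasible sets all have size at most $q(B-\Delta)$.

**Lemma 1.** *(a) There is an absolute constant $c_0>0$ such that every budget function admits a $\Delta$-gap reduction with $\Delta=c_0\min\{B,\sqrt{B\ln N}\}$ and $O(N^5)$ resources.*

*(b) For fixed $B\ge2$ and $\epsilon\in(0,1)$, there is a $\Delta$-gap reduction with $\Delta=(1-\epsilon)B$.*

### 3.2 From Jobs to Restless Arms

Fix a packing system and $\epsilon\in(0,1/2)$. Append singleton resources until all jobs lie in the same number $d\ge1$ of resources. Then append empty resources until $\ell+N-q(d+1)$ is a nonnegative multiple of $N-B$. Neither step changes the feasible sets. Put
$$m=\frac{B\,(\ell+N-q(d+1))}{N-B},\qquad M=\Big\lceil\frac{3(\ell+N+m)}{\epsilon}\Big\rceil,\qquad H=\ell+N+qM+m.\tag{4}$$
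These numbers are polynomial in the size of the system. They satisfy $M\ge3d$ and $qM\ge(1-\epsilon/3)H$.

For $X\subseteq[N]$, let $x_u=\mathbb 1\{u\in X\}$. We define a clocked instance $\mathcal M(X)$ with one arm per job.

**Transitions.** A state records the slot and whether the arm is *alive* or *dead*. Every arm is alive in slot 1, so $|\mathcal S|=2H-1$. An arm in $R_j$ that is passive in slot $j\le\ell$ is dead for the rest of the period. Actions have no other effect.

**Rewards.** A period consists of the following slots, in order.

| Slots | Number | Reward of an active arm $v$ |
|---|---|---|
| Resource slots | $\ell$ | $0$ |
| Signal slot of $u\in[N]$ | one per $u$ | $\frac12x_u+\frac12\mathbb 1\{v=u,\ v\text{ alive}\}$ |
| Prize slots of group $g\in[q]$ | $M$ per $g$ | $\mathbb 1\{v\in R_g,\ v\text{ alive}\}$ |
| Open slots | $m$ | $1$ |

The *survivors* of a period are the arms still alive after its resource slots. The set $X$ enters the instance only through the slot shifts $x_u/2$.

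### 3.3 The Direct Index Policy

**Lemma 2.** *Under any policy, the survivors of a period form a feasible set $Y$. The reward of that period is at most*
$$B\big(m+\tfrac12|X|\big)+\big(M+\tfrac12\big)|Y|.\tag{5}$$

*Proof.* All arms in $Y\cap R_j$ were active in slot $j$, so $Y$ is feasible. The open slots and the shifts contribute the first term. Beyond this, each survivor earns at most $M+\frac12$, and other arms earn nothing. ∎

**Lemma 3.** *If $X$ is perfect, then $\mathcal M(X)$ is benign. In every period, every direct index policy has survivor set $X$ and attains (5) with equality.*

**Remark 3.** The LP can activate all $N$ arms in each open slot. We chose $m$ so that this leaves exactly enough average budget for the jobs in $X$. At a suitable price per activation, completing a job nearly breaks even, and the shift in its signal slot decides whether it is profitable.

## 4 Theoretical Guarantees

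Our main result is the lower bound.

**Theorem 1.** *Assume $\mathrm{NP}\ne\mathrm{RP}$, and consider preference feedback.*

*(a) There is an absolute constant $c>0$ such that, for every budget function, no efficient learner has rate $c\rho^\star$ on the benign instances with that budget.*

*(b) For every fixed $B\ge2$ and $\epsilon>0$, no efficient learner has rate $(1-\epsilon)B$ on the benign instances with budget $B$.*

*Both parts hold for rewards in $\{0,\frac12,1\}$, even if the learner is given the transitions and all reward differences within each layer.*

The next theorem shows that part (a) is tight. It also shows that the loss comes from combining limited computation with comparisons confined to one epoch.

**Theorem 2.** *Let $2\le B\le N/2$. On benign instances with unknown transitions, the following regrets are attainable.*

*(a) With scalar feedback, efficiently: $O(BN|\mathcal S|^6\ln(N|\mathcal S|T))$.*

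*(b) With preference feedback, efficiently, if an arm's states in two consecutive active epochs may also be compared according to (2): $O(BN|\mathcal S|^8\ln(N|\mathcal S|T))$.*

*(c) With preference feedback and unlimited computation: $O(BN|\mathcal S|^2T^{2/3})$.*

*(d) With preference feedback, efficiently: $3\rho^\star T+O(BN|\mathcal S|^2T^{2/3})$.*

*Parts (c) and (d) also hold on every clocked instance with known, possibly stochastic, transitions.*

**Remark 4.** The learner in Theorem 2(a) knows nothing about the packing construction. It averages its samples, solves (1) and follows the direct index. The learner in (d) requests at most one comparison per period. Thus comparing all $\binom B2$ active pairs at every epoch improves the worst-case rate by at most a constant factor.

**Proof of the lower bound.** We first show that a learner with small regret finds a large feasible set, even when the shifts are removed.

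**Lemma 4.** *Let $X$ be perfect and $\Delta>0$. Suppose a learner with preference feedback has $\mathrm{Reg}(T)\le(1-\epsilon)\Delta T$ on $\mathcal M(X)$. When it runs on $\mathcal M(\emptyset)$, some period has more than $q(B-\Delta)$ survivors with probability at least $2\epsilon/3$.*

*Proof.* By Proposition 1, this event has the same probability $P$ in both instances. On $\mathcal M(X)$, Lemmas 2 and 3 show that a period with survivors $Y$ falls short of the optimum by at least $M(qB-|Y|)\ge0$. If the event fails, every period falls short by at least $Mq\Delta\ge(1-\epsilon/3)\Delta H$. Hence
$$(1-P)(1-\epsilon/3)\Delta T\le(1-\epsilon)\Delta T,$$
which gives $P\ge2\epsilon/3$. ∎

*Proof of Theorem 1.* Take a $\Delta$-gap reduction from Lemma 1. Suppose an efficient learner has rate at most $(1-2\epsilon)\Delta$ on the resulting benign instances. Let $T$ be the least multiple of $H$ with $(N|\mathcal S|)^kT^{-1/k}\le\epsilon\Delta$. Since $\Delta$ is bounded below by a positive constant, $T$ is polynomial.

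Given an input of the NP-hard problem, build the packing system and simulate the learner on $\mathcal M(\emptyset)$ for $T$ epochs. Accept if some period has more than $q(B-\Delta)$ survivors. Reject otherwise, or if the learner exceeds its time bound or takes an invalid action.

The simulation needs no perfect set. The side information allowed in the theorem does not depend on $X$ either. The comparisons can be simulated with total variation error at most $\epsilon/6$ over the whole run.

On a yes-instance a perfect set $X$ exists, and $\mathcal M(X)$ is benign by Lemma 3. By (3) and Lemma 4, we accept with probability at least $\epsilon/2$. On a no-instance we accept with probability at most $2^{-N}$, because survivors are always feasible. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$, which implies $\mathrm{NP}=\mathrm{RP}$ (Ko, 1982).

For (a), take $\epsilon=1/4$ and use Lemma 1(a). By (4), $N|\mathcal S|\le N^C$ for an absolute constant $C\ge1$. The excluded rate is therefore $\Delta/2\ge c_0\rho^\star/(2\sqrt C)$.

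For (b), Lemma 1(b) excludes the rate $(1-2\epsilon)(1-\epsilon)B\ge(1-3\epsilon)B$. Rescaling $\epsilon$ finishes the proof. ∎

Appendix B proves Lemmas 1 and 3, and Appendix C proves Theorem 2.

## 5 Conclusion

Comparisons within an epoch can retain everything needed to identify an optimal policy while losing what made that policy easy to compute. For periodic restless bandits, efficient learners lose $\Theta(\rho^\star)$ per epoch in the worst case, unless NP = RP. On benign instances, comparisons that reach back a single epoch remove this loss.

### Limitations

The hard instances have $D=1$. They limit extensions of the regret bound of Xiong et al. (2025) and do not contradict it. Our mechanism needs lasting synchronization: if every transition probability is at least $\beta$, two active arms reach any given pair of states with probability at least $\beta^2$, so all reward differences can be estimated.

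The lower bounds are worst-case and use polynomially many states. We do not determine the best rate for constant $|\mathcal S|$ or for $B>N/3$. The upper bounds assume that transitions are deterministic or known.

## References

- S. Arora, C. Lund, R. Motwani, M. Sudan, M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.
- D. Brown, J. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 2020.
- M. Charikar, A. Newman, A. Nikolov. Tight hardness results for minimizing discrepancy. *SODA*, 2011.
- C. Chekuri, S. Khanna. On multidimensional packing problems. *SIAM J. Comput.*, 2004.
- S. Decatur, O. Goldreich, D. Ron. Computational sample complexity. *SIAM J. Comput.*, 1999.
- N. Golowich, A. Moitra, D. Rohatgi. Exploration is harder than prediction: cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
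- D. Kane, S. Liu, S. Lovett, G. Mahajan. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.
- K. Ko. Some observations on the probabilistic algorithms and NP-hard problems. *Inf. Process. Lett.*, 1982.
- A. Ng, D. Harada, S. Russell. Policy invariance under reward transformations. *ICML*, 1999.
- C. Papadimitriou, J. Tsitsiklis. The complexity of optimal queuing network control. *Math. Oper. Res.*, 1999.
- E. Petrank. The hardness of approximation: gap location. *Computational Complexity*, 1994.
- P. Raghavan, C. Thompson. Randomized rounding. *Combinatorica*, 1987.
- R. Raz. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Y. Wang, Q. Liu, C. Jin. Is RLHF more difficult than standard RL? arXiv:2306.14111, 2023.
- P. Whittle. Restless bandits: activity allocation in a changing world. *J. Appl. Probab.*, 1988.
- R. Wu, W. Sun. Making RL with preference-based feedback efficient via randomization. arXiv:2310.14554, 2023.
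- G. Xiong, U. Dinesha, D. Mukherjee, J. Li, S. Shakkottai. DOPL: Direct online preference learning for restless bandits with preference feedback. *ICLR*, 2025. arXiv:2410.05527.
- X. Zhang, P. Frazier. Restless bandits with many arms: beating the central limit theorem. arXiv preprint, 2021.

## A Related Work

**Reinforcement learning from preferences.** The closest general result is that of Wang et al. (2023). They convert reward-based algorithms that tolerate small reward errors into preference-based algorithms, using comparisons with a stored reference. Our scalar learner tolerates such errors. Theorem 1 therefore rules out an efficient conversion of this kind when comparisons must occur within one epoch, unless NP = RP. Wu & Sun (2023) give efficient algorithms from trajectory comparisons. We know of no earlier computational separation between Bradley–Terry feedback and noisy rewards for restless bandits.

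**Computational barriers to learning.** The hardness result of Papadimitriou & Tsitsiklis (1999) concerns planning with a known model, which takes polynomial time on benign instances. The idea that statistically unnecessary data can reveal a computational shortcut appears in Decatur et al. (1999). Kane et al. (2022) prove hardness by running a learner in a simulator that lacks the planted solution, as we do in Lemma 4. Golowich et al. (2024) separate reinforcement learning from regression under a cryptographic assumption. The invariance in Proposition 1 is a simple form of reward shaping (Ng et al., 1999). Our contribution is to make such a shift steer the standard index policy to an exact optimum, and to determine the cost of losing it.

**Packing and rounding.** Lemma 1(a) borrows from Charikar et al. (2011) the idea of combining bounded-occurrence constraints to turn a constant gap into a square-root deviation. We combine them randomly, which gives the logarithmic factor and covers all budgets in our range. Lemma 1(b) adapts the $(B+1)$-clique constraints of Chekuri & Khanna (2004). Theorem 2(d) uses the familiar relaxation with one budget constraint per slot (Brown & Smith, 2020; Zhang & Frazier, 2021) and scaled randomized rounding (Raghavan & Thompson, 1987).

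## B Proofs of Lemmas in Section 3

### B.1 Proof of Lemma 1(a)

We use the gap version of bounded three-dimensional matching (Petrank, 1994). An instance has three sides of $p_0$ elements each and a list of triples with one element from each side. There are absolute constants $\kappa\ge3$ and $\delta\in(0,1)$ for which the following is NP-hard, even when every element lies in between $1$ and $\kappa$ triples: distinguish instances with a perfect matching from instances whose matchings all have size at most $(1-\delta)p_0$.

**Step 1: Jobs.** Set
$$N=3\kappa p_0,\qquad B=B(N),\qquad q=\lfloor 2N/(3B)\rfloor\ge2,\qquad p=qB.$$
Then $4N/9\le p\le2N/3$.

Add $p-p_0$ disjoint triples on new elements, so that each side has $p$ elements. The number of triples now lies between $p$ and $N$. Repeat triples, using each at most three times, until there are exactly $N$. These are the jobs.

Every element lies in at most $3\kappa$ jobs. Since $p_0\ge p/(2\kappa)$, every matching in a no-instance has size at most $(1-\delta/(2\kappa))p$.

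**Step 2: Resources.** For a set $I$ of $B$ elements on one side, let $R(I)$ be the set of jobs that meet $I$. Split the first side into $q$ blocks of size $B$, and take the corresponding sets $R(I)$ as the groups. Put
$$\eta=\frac{\delta}{36\kappa^2},\qquad \xi=\frac\eta8\min\Big\{1,\sqrt{\frac{\ln N}{B}}\Big\},\qquad c_2=\frac{\eta\,e^{-4/\eta}}{72\kappa}.$$
Add $\lceil2N^5/c_2\rceil$ independent resources $R(I)$. For each one, choose a side uniformly and then a uniform $B$-subset $I$ of that side.

A perfect matching has exactly $B$ jobs in every $R(I)$. It is therefore a perfect set, which settles the yes-case.

**Step 3: A large set overloads many elements.** Consider a no-instance, and fix a set $Y$ of jobs with $(1-\xi)p<|Y|\le p$. The *load* of an element is the number of jobs of $Y$ that contain it. Call an element *heavy* if its load is at least 2, and *light* otherwise.

Deleting from $Y$ all jobs that contain a heavy element leaves a matching. Since $\xi\le\delta/(4\kappa)$, at least $\delta p/(4\kappa)$ jobs are deleted. Hence there are at least $\delta p/(12\kappa^2)$ heavy elements, and some side has $p_1\ge\eta p$ of them.

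The loads on this side sum to $|Y|\le p$, so $p_1\le p/2$. The side therefore has $p_2=p-p_1\ge p/2$ light elements.

**Step 4: A random resource detects the overload.** Draw a uniform $B$-subset $I$ of this side. Let $Z=|Y\cap R(I)|$, which is the total load of $I$. Let $J$ be the number of heavy elements in $I$, and put
$$\bar J=\mathbb EJ=Bp_1/p,\qquad j=\lceil\bar J+2\xi B\rceil.$$
The value $J=j$ is possible, for the following reasons:

- $j\le B$, since $\bar J\le B/2$ and $2\xi\le1/2$.
- $j\le p_1$, since $\bar J\le p_1/2$ and $2\xi B\le\xi p\le p_1/2$.
- $B-j\le p/2\le p_2$.

The mean heavy load exceeds the mean light load by at least 1. Therefore
$$\mathbb E[Z\mid J=j]\ge B|Y|/p+(j-\bar J)\ge(1+\xi)B.$$
Since $Z\le3\kappa B$, it follows that
$$\Pr(Z>B\mid J=j)\ge\xi/(3\kappa).\tag{6}$$

It remains to bound $\Pr(J=j)$. Let $f_n(i)$ be the probability that a $\mathrm{Bin}(n,1/q)$ variable equals $i$. Then
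$$f_n(i)\ge\frac{e^{-n\,\mathrm{KL}(i/n\,\|\,1/q)}}{n+1}\ge\frac1{n+1}\exp\Big(-\frac{(i-n/q)^2}{(n/q)(1-1/q)}\Big).$$
The first inequality holds because $i$ is a mode of $\mathrm{Bin}(n,i/n)$. The second is $\mathrm{KL}\le\chi^2$.

Apply this to $(n,i)=(p_1,j)$ and to $(n,i)=(p_2,B-j)$. In both cases the deviation $|i-n/q|$ is at most $2\xi B+1$, and the denominator is at least $\eta B/2$. Thus
$$\Pr(J=j)=\frac{f_{p_1}(j)f_{p_2}(B-j)}{f_p(B)}\ge N^{-2}\exp\Big(-\frac{4(8\xi^2B^2+2)}{\eta B}\Big)\ge e^{-4/\eta}N^{-3}.\tag{7}$$
The last step uses $32\xi^2B/\eta\le\ln N$ and $B\ge2$.

**Step 5: Union bound.** The side from Step 3 is chosen with probability $1/3$, and $\xi\ge\eta/(8N)$. By (6) and (7), $Y$ violates each random resource with probability at least $c_2N^{-4}$. Hence $Y$ is feasible with probability at most $e^{-2N}$.

There are at most $2^N$ sets $Y$, and the groups already exclude those with $|Y|>p$. With probability at least $1-2^{-N}$, every feasible set therefore has size at most $(1-\xi)p=q(B-\xi B)$. This proves the claim with $c_0=\eta/8$. ∎

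### B.2 Proof of Lemma 1(b)

We use Label Cover (Arora et al., 1998; Raz, 1998). An instance is a bipartite graph with a nonempty constraint $\Pi_g\subseteq\Sigma^2$ on each edge $g\in[q]$. For every $\delta>0$ there is an alphabet $\Sigma$ for which the following is NP-hard: distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most $\delta q$ edges. Take $\delta=\epsilon/B^2$, and assume $q\ge2$.

Create $B$ jobs for each edge $g$ and each pair in $\Pi_g$. Each of these jobs *proposes* the two labels of its pair for the two endpoints of $g$. The jobs of an edge form a group. For each vertex, add as a resource every set of $B+1$ jobs that propose $B+1$ distinct labels for that vertex. For fixed $B$, the system has polynomial size.

Given a labeling that satisfies all edges, take in each group the $B$ jobs that agree with it. Each added resource contains at most one of these jobs, so they form a perfect set.

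Conversely, a feasible set $Y$ proposes at most $B$ labels for each vertex. Label every vertex independently and uniformly from its proposals, or arbitrarily if it has none. Each edge whose group meets $Y$ is then satisfied with probability at least $B^{-2}$. In a no-instance, $Y$ therefore meets at most $B^2\delta q=\epsilon q$ groups, and $|Y|\le\epsilon qB$. ∎

### B.3 Proof of Lemma 3

A *schedule* is a sequence $a\in\{0,1\}^H$ of actions for one arm. It determines a path through the layers. The flow constraints in (1) give every layer mass $1/H$. By path decomposition, $H\mu_v$ is a convex combination of the state-action indicators of schedules.

**Step 1: The best schedule at a fixed price.** Let
$$\lambda=\frac{M+\frac12}{M+d+\frac12},\qquad\theta=1-\lambda.$$
Then $1/H\le\theta\le1/4$ and $d\lambda=(M+\frac12)\theta$.

The *profit* of a schedule is its reward minus $\lambda$ times its number of activations. An activation with reward 1 adds $\theta$ to the profit. An activation with reward at most $\frac12$ subtracts at least $\frac14\ge\theta$.

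Fix an arm $v$. Call a schedule *complete* if it is active in the slots of all $d$ resources containing $v$.

- Under an incomplete schedule the arm dies, so reward 1 is available only in the open slots. The best such schedule, $a^0$, is active exactly there. Its profit is $m\theta$.
- The best complete schedule, $a^1$, is active in its $d$ resource slots and in the slots with reward 1. These are its $M$ prize slots, the open slots, and its own signal slot if $x_v=1$. Its profit is
$$(m+M+x_v)\theta-d\lambda=m\theta+(x_v-\tfrac12)\theta.$$

Within each case, every other schedule is worse by at least $\theta$. So the best schedule overall is $a^1$ for $v\in X$ and $a^0$ for $v\notin X$. It leads all others by at least $\theta/2\ge1/(2H)$.

Changing the rewards by at most $\gamma=1/(2(2H-1)^2)$ changes each profit by at most $H\gamma<1/(4H)$. The best schedule therefore remains the unique best.

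**Step 2: The LP optimum.** Since $|X|=qB$, the total number of activations in the best schedules is
$$qB(d+M+1)+Nm=BH,$$
where the equality follows from (4). These schedules thus define a feasible point $\mu^\star$ of (1).

At any feasible point, the objective equals $\lambda B$ plus $1/H$ times the sum of the arms' average profits. Hence $\mu^\star$ is the unique optimum for every reward vector within $\gamma$ of $r$. With the constraint "$\le B$", the same expression is an upper bound on the objective because $\lambda>0$, so the conclusion is unchanged.

**Step 3: The index policy.** Along the path of an arm's best schedule, its direct index equals the scheduled action. We show by induction over the slots that all arms stay on these paths.

In slot $g\le q$, the arms of index 1 are those in $X\cap R_g$. There are exactly $B$ of them, since $X$ is perfect. They are activated, and the other arms of $R_g$ die, as they do under $a^0$.

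In a later resource slot $j$, all arms outside $X$ are already dead. The arms of index 1 are those in $X\cap R_j$. There are at most $B$ of them, so all are activated. Any additional activation changes no state. After the resource slots, no action affects the states. The survivor set is therefore $X$.

In the signal slot of $u\in X$, arm $u$ alone has index 1, so it is activated. In a prize slot of group $g$, exactly the arms of $X\cap R_g$ have index 1. Each open slot yields $B$. The policy thus attains (5) with $|Y|=qB$, and by Lemma 2 no policy earns more. ∎

## C Proof of Theorem 2

Since $2\le B\le N-1$, the DM can let any one arm follow any policy while keeping a second arm active.

Unknown deterministic transitions can be learned within $2N|\mathcal S|$ periods. In each period, steer one arm along known transitions to an untried state-action pair, until no reachable pair is untried. This costs at most $2BN|\mathcal S|^2$ regret. Unreachable states have zero mass in (1) and can be ignored.

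From now on the transitions are known. Each learner below explores and then commits. If the horizon ends during exploration, the bound on the exploration cost still applies.

### C.1 Scalar Feedback

Activate each reachable arm-state pair in $K_0=\lceil\gamma^{-2}\ln(2N|\mathcal S|BT)\rceil$ periods. By Hoeffding's inequality, all sample means are within $\gamma$ of the rewards with probability at least $1-1/(BT)$.

On this event, solving (1) with the sample means returns $\mu^\star$. Its index policy incurs no further regret. The expected regret is at most $BH\cdot N|\mathcal S|K_0+1$, which proves (a).

### C.2 Estimating Rewards up to Slot Shifts

Let $w_n(s)$ be the largest probability with which arm $n$ can visit $s$ in a period. This value and a policy attaining it are found by dynamic programming.

For $i\in\{1,2\}$, let $z_{i,h}$ be the most likely state of arm $i$ in slot $h$ when that arm is always active. Its probability is at least $1/|\mathcal S|$. For $s\in\mathcal S_h$, define
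$$Q_n(s)=r_n(s)-r_1(z_{1,h}).$$

**Lemma 5.** *Using at most $N|\mathcal S|K_0$ periods, the DM can efficiently compute an estimate $\hat Q$ such that*
$$\mathcal E:=\sum_{n,s}w_n(s)\,|\hat Q_n(s)-Q_n(s)|\qquad\text{satisfies}\qquad\mathbb E\,\mathcal E\le\frac{12N|\mathcal S|^2}{\sqrt{K_0}}.$$

*Proof.* Fix $n\ne1$ and a reachable state $s\in\mathcal S_h$. For $K_0$ periods, keep arm 1 active, steer arm $n$ towards $s$, and activate it in slot $h$. Compare the two arms whenever their states are $s$ and $z_{1,h}$. The arms move independently, so this happens with a known probability $\omega\ge w_n(s)/|\mathcal S|$.

The number of wins of arm $n$, divided by $K_0\omega$, is an unbiased estimate of (2). Its variance is at most $1/(K_0\omega)$. Clip it to $[\frac1{1+e},\frac e{1+e}]$, and let $\hat Q_n(s)$ be its logit. This interval contains the true probability, and the logit is 6-Lipschitz on it. Therefore
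$$\mathbb E|\hat Q_n(s)-Q_n(s)|\le6\sqrt{\frac{|\mathcal S|}{K_0\,w_n(s)}}.$$

For $n=1$, estimate $r_1(s)-r_2(z_{2,h})$ in the same way and add $\hat Q_2(z_{2,h})$. The added term has mean error at most $6|\mathcal S|/\sqrt{K_0}$.

In both cases, the term of $\mathcal E$ for $(n,s)$ has mean at most $12|\mathcal S|/\sqrt{K_0}$. ∎

### C.3 Comparisons with the Previous Epoch

In a benign instance the transitions are deterministic, so each comparison in Lemma 5 occurs with probability one. Keeping arm 1 active now also permits comparisons between $z_{1,h-1}$ and $z_{1,h}$. Every difference $r_n(s)-r_1(o)$ is then a sum of at most $H+1$ logits of observable probabilities.

Estimate each of these probabilities to within $\gamma/(6(H+1))$. By Hoeffding's inequality, $O(|\mathcal S|^6\ln(N|\mathcal S|T))$ periods for each suffice, with total failure probability at most $1/(BT)$. After clipping and taking logits, we know $r-r_1(o)$ to within $\gamma$.

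A common shift does not change the optimum of (1), since its budget constraint is an equality. The argument of Section C.1 now proves (b).

### C.4 Comparisons within an Epoch

Let $\nu_n(s,a)$ denote the probability that arm $n$ uses $(s,a)$ during a period. Let $\mathcal P$ be the polytope defined by the single-arm flow constraints and
$$\sum_n\sum_{s\in\mathcal S_h}\nu_n(s,1)=B\qquad\text{for every slot }h.$$
Every feasible joint policy induces a point of $\mathcal P$. Write $\langle\nu,r\rangle=\sum_{n,s}\nu_n(s,1)r_n(s)$.

On $\mathcal P$, the difference $\langle\nu,r\rangle-\langle\nu,Q\rangle$ is constant. Also $|\langle\nu,Q-\hat Q\rangle|\le\mathcal E$, because $\nu_n(s,1)\le w_n(s)$. So a maximizer of $\langle\nu,\hat Q\rangle$ over any subset of $\mathcal P$ is within $2\mathcal E$ of the best true value on that subset.

**Unlimited computation.** Take $K_0=\lceil T^{2/3}\rceil$. After exploring, play the joint policy that is optimal for $\hat Q$ over one period. The regret is at most
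$$BH\cdot N|\mathcal S|K_0+\frac TH\cdot2\,\mathbb E\,\mathcal E=O(BN|\mathcal S|^2T^{2/3}).\tag{8}$$
This proves (c).

**Polynomial computation.** Instead, find a maximizer $\hat\nu$ of $\langle\nu,\hat Q\rangle$ over all of $\mathcal P$, which is an LP. Let $\zeta=\sqrt{2\ln(2NH)/B}$. If $\zeta\ge1$, then $B\le2\rho^\star$ and (d) is trivial. Assume $\zeta<1$.

At the start of each period, declare each arm *spare* independently with probability $\zeta$. Every other arm follows its own Markov policy, which takes action $a$ in state $s$ with probability proportional to $\hat\nu_n(s,a)$. The spare arms are used to bring the number of active arms to exactly $B$.

This is possible whenever at most $B$ non-spare arms request activation and at most $N-B$ request passivity. If either condition fails, the DM plays arbitrarily for the rest of the period.

Consider the ideal process in which all requests are granted. It agrees with the real process until the first failure. In each slot, each of the two request counts is a sum of independent Bernoulli variables with total mean $(1-\zeta)b$, where $b\in\{B,N-B\}$ is the corresponding limit.

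By Bernstein's inequality, a count exceeds its limit with probability at most
$$e^{-\zeta^2b/2}\le e^{-\zeta^2B/2}=\frac1{2NH}.$$
A period therefore fails with probability at most $1/N$.

The ideal reward of the non-spare arms has mean $(1-\zeta)\langle\hat\nu,r\rangle$ and never exceeds $NH$. Since rewards are nonnegative, the real expected reward in a period is at least
$$(1-\zeta)\langle\hat\nu,r\rangle-H\ \ge\ \langle\hat\nu,r\rangle-(\zeta B+1)H.$$

Rounding thus adds at most $\zeta B+1$ regret per epoch to (8). Finally, $\zeta B\le B$ and $\zeta B\le2\sqrt{B\ln(N|\mathcal S|)}$, so $\zeta B+1\le3\rho^\star$. This proves (d). ∎
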